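# Detection of sparse additive functions in regression with dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether a response depends on $d$ random covariates when, under the alternative, the regression function is a sum of $d^{1-b}$ smooth univariate functions. The dimension may far exceed the sample size, the noise law is unknown, and the covariates may be strongly dependent. We assume that their bivariate laws are smooth and impose no eigenvalue or coherence condition. For $b>1/2$ we find the sharp minimax detection boundary and attain it without knowing the design. It is the white noise boundary of Gayraud and Ingster, with the noise variance replaced by the variance of the response. For $b\le1/2$ we find the separation rates. When the noise variance is known, the rates are the same for every design in the class. So is the sharp constant, as long as the signal is too weak to be seen in the sample variance.

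## 1. Introduction

Nonparametric inference in many variables needs structural assumptions, and sparse additivity is one of the most widely used. Estimation under this assumption has been studied in regression with random covariates, see for instance [21, 7]. The minimax theory of detection has been developed in Gaussian white noise, where the components are observed in independent channels. A regression sample lacks this independence for two reasons. The covariates depend on each other. Moreover, all components act on the same responses, so that each of them is noise for the others.

In this paper we observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
$$
Y=\mu+f(X)+\xi,\qquad f(x)=\sum_{j\in S}f_j(x^j),\qquad |S|\le K=\lfloor d^{1-b}\rfloor .
\tag{1.1}
$$
Here $b\in(0,1)$ is the sparsity index, and the noise $\xi$ is centered and independent of $X=(X^1,\dots,X^d)$. Each $X^j$ is uniform on $[0,1]$, and its $i$th copy is denoted by $X_{ij}$. The components are periodic and centered. If $g$ has coefficients $\theta_k$ in the real Fourier basis $(\phi_k)_{k\ne0}$, we put $\|g\|_\tau^2=\sum_k(2\pi|k|)^{2\tau}\theta_k^2$. Throughout, $\tau>1/2$.

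Fix constants $C_0\ge2$ and $C_1,C_2,\dots$. The law $P$ of $X$ is called the design. It belongs to the class $\mathcal P$ defined by the following condition.

**(D)** For $j\neq j'$ and every measurable $g$ with $|g|\le1$, the function $G(x)=E[g(X^{j'})\mid X^j=x]$ has a version satisfying $|G^{(q)}(x)|\le C_q\{x(1-x)\}^{-q}$ for all $q\ge1$ and $0<x<1$.

This condition concerns pairs only and allows strong dependence. For each $\rho<1$ it holds, with common constants, for all Gaussian copulas whose correlations are at most $\rho$ in modulus (Section 7.4). All the correlations may equal $0.99$, or the correlation matrix may have rank $O(\log d)$.

The response is assumed to have subexponential tails.

**(T)** $0<s^2:=\operatorname{Var}Y<\infty$ and $E\exp\{|Y-EY|/(C_0s)\}\le2$.

Fix $\sigma>0$. Within the model (1.1), (D), (T), we test
$$
H_0: f=0\qquad\text{versus}\qquad H_1:\ \ Ef^2(X)\ge Kr^2,\quad \sum_{j\in S}\|f_j\|_\tau^2\le K,\quad \operatorname{Var}\xi\le\sigma^2 .
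\tag{1.2}
$$
Under $H_0$ the noise variance is arbitrary. The alternative is the regression version of the extended alternative of Gayraud and Ingster [6, Section 6]. Our questions are: *does the white noise detection boundary survive in regression? How does it depend on the design, and can it be attained when the design is unknown?*

The sharp boundary for sparse Gaussian vectors is due to Ingster [11], and Donoho and Jin [4] attained it by Higher Criticism. For sparse families of smooth functions in white noise, the rates were found in [12], the sharp boundary in [6], and nonasymptotic rates for general kernels in [17]. For variable selection, see [3]. In linear regression, the sharp boundary was obtained for independent Gaussian covariates in [14] and for designs of low coherence in [1]. Additive regression was recently shown to be asymptotically equivalent to a white noise model [16]. That result does not cover (1.2): it assumes Gaussian noise of known variance, a known design density bounded above and below, and a dimension much smaller than $n$.

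Our main contribution is the solution of (1.2) in terms of
$$
a(r)=\frac{\sqrt{c_\tau}\;n\,r^{2+1/(2\tau)}}{\sigma^2+Kr^2},\qquad c_\tau=\frac{\pi(2\tau+1)}{(4\tau+1)^{1+1/(2\tau)}} .
\tag{1.3}
$$
For $b>1/2$ the sharp boundary is $a(r)=\varphi(b)\sqrt{\log d}$, where $\varphi$ is Ingster's function (2.1). Here $K$ may grow like any power of $n$ with exponent in $(0,1)$. One test attains this boundary uniformly over $\mathcal P$, and independent covariates are least favorable. The term $Kr^2$ has no counterpart in white noise, and it changes the rate when $K$ is large.

If $Kr^2=o(n^{-1/2})$, the lower bound holds for each design in $\mathcal P$ separately. Dependence then neither helps nor hurts, even in the constant. Linear models behave differently. Correlation changes the constant for sparse vectors [9]. For a Gaussian design of rank $O(\log d)$, the $F$-test detects linear signals whose squared norm is large compared with $\sqrt{\log d}/n$, against $K\log d/n$ for independent covariates.

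The reason for the difference is that (D) confines the dependence to a subspace of each channel whose dimension is negligible for detection. The principle that dependence fades at high frequencies is known from the estimation of a single additive component [10, 7, 16]. Two further arguments are needed here. Condition (D) gives no joint large deviation estimates, so we replace Higher Criticism by a sum of exponential martingales, for which second moments suffice. For the lower bound at large signals, we reduce the problem to a single active coordinate hidden in one block.

Several ingredients are borrowed. Scanning over supports is used in [24], the martingale form of a degenerate $U$-statistic in [8], and products of predictable bets in [20]. The truncation in Proposition 7.1 follows the treatment of the random energy model, see [2]. Lemma 7.5 is the Hellinger process argument of [15], and (7.9) is a two-replica computation as in [22].

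Section 2 recalls the white noise results. In Section 3 we separate the dependent part of the problem from the rest, and in Section 4 we adapt the extremal problem to this decomposition. Section 5 contains the main results, Section 6 treats known variance, and Section 7 contains the proofs.

## 2. Detection boundaries in the white noise model

In white noise of level $\varepsilon$, the difficulty of one channel is measured by
$$
a_\varepsilon^2=\frac1{2\varepsilon^4}\inf\Big\{\sum\theta_k^4:\ \sum(2\pi|k|)^{2\tau}\theta_k^2\le1,\ \sum\theta_k^2\ge r^2\Big\}\sim c_\tau\varepsilon^{-4}r^{4+1/\tau},\qquad r\to0,
$$
see [13, Section 4.3]. Put $T_d=\sqrt{\log d}$ and
$$
\varphi(b)=\begin{cases}\sqrt{2b-1},&1/2<b\le3/4,\\ \sqrt2\,(1-\sqrt{1-b}),&3/4<b<1.\end{cases}
\tag{2.1}
$$
By [6], the boundary is $a_\varepsilon\asymp d^{b-1/2}$ for $b\le1/2$. For $b>1/2$ it is $a_\varepsilon\sim\varphi(b)T_d$, provided that $\log d=o(\varepsilon^{-2/(2\tau+1)})$. Formula (1.3) corresponds to $\varepsilon^2=(\sigma^2+Kr^2)/n$.

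The extremal $\theta_k^2$ are asymptotically proportional to $\zeta_k$, where
$$
\zeta_k=(1-|k/m|^{2\tau})_+,\qquad (2\pi m)^{-2\tau}=\beta r^2,\qquad \beta=\frac1{4\tau+1}.
\tag{2.2}
$$
Riemann sums give, as $m\to\infty$,
$$
\sum\zeta_k\sim\frac{4\tau m}{2\tau+1},\qquad \sum|k/m|^{2\tau}\zeta_k\sim\beta\sum\zeta_k,\qquad \sum\zeta_k^2\sim(1-\beta)\sum\zeta_k .
\tag{2.3}
$$
Consequently $a=a(r)$ satisfies
$$
\frac{\sigma^2+Kr^2}{nr^2}\,a\ \sim\ \frac{(\sum\zeta_k^2)^{1/2}}{\sqrt2\sum\zeta_k}\ \sim\ \frac{1-\beta}{(2\sum\zeta_k^2)^{1/2}}\ \asymp\ m^{-1/2}.
\tag{2.4}
$$
Only the elementary relations (2.2)–(2.4) are used below.

## 3. Transformation of the testing problem

For a test $\psi$ and a set of designs $\mathcal P'$, let $\gamma(\psi,\mathcal P')$ be the sum of the maximal type I and type II error probabilities in (1.2), the design ranging over $\mathcal P'$. Put $\gamma(\mathcal P')=\inf_\psi\gamma(\psi,\mathcal P')$. For a single known design we write $\gamma(P)$. The uniform law on $[0,1]^d$ is denoted by $P_{\rm ind}$.

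Limits are taken as $n\to\infty$. Except in Section 6, we assume that for some fixed $\varrho>0$
$$
n^{\varrho}\le\min(K,\sqrt d)\le n^{1-\varrho}.
\tag{3.1}
$$
In particular, $\log d\asymp\log n$. The positive constants $c,C$ may change from line to line. All bounds are uniform over designs and hypotheses. An event is *overwhelming* if its probability is $1-O(n^{-A})$ for every $A$.

The alternatives are nested and $a(r)$ is increasing. We may therefore restrict attention, except in one lower bound, to *critical* radii, defined by
$$
d^{b-1/2}/\log n\le a\le d^{b-1/2}\log n\quad(b\le1/2),\qquad 1\le a\le2T_d\quad(b>1/2).
$$
For such radii and large $n$,
$$
a\le\log n,\qquad Ka^2\ge1,\qquad 1\le Ka\le n^{1-\varrho}\log n .
\tag{3.2}
$$
By (2.4), $a\sqrt m\asymp n\min(m^{-2\tau},K^{-1})$, that is,
$$
m\asymp\min\{(n/a)^{2/(4\tau+1)},\,(n/(Ka))^2\}.
$$
This gives $m^{2\tau+1}\le Cn^2/(Ka^2)\le Cn^2$. As $\tau>1/2$, there is $\kappa=\kappa(\tau,\varrho)>0$ such that
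$$
n^\kappa\le m\le n^{1-\kappa},\qquad Kr^2\ge c/n .
\tag{3.3}
$$
We take $\kappa\le\min(\varrho,1/(5\tau))$.

**The subspace carrying the dependence.** Put $\epsilon=(nd)^{-10}$ and $R=\lceil n^{\kappa/5}\rceil$. Let $l_0$ be the smallest integer with $2^{-l_0}\le\epsilon^2$. Divide each interval $[2^{-l-1},2^{-l}]$, $1\le l<l_0$, and its mirror image about $1/2$, into $R$ equal cells. The two remaining end intervals are also cells.

Fix an integer $q\ge\tau+1$ such that $R^{-q}\le\epsilon$ for all large $n$. Let $V$ be the space of functions that are polynomials of degree less than $q$ on each cell. Then
$$
\ell:=\dim V\le Cn^{\kappa/5}\log n\le m^{1/4}.
$$
Let $\Pi$ be the orthogonal projector of $L_2[0,1]$ onto $V^\perp$. It acts cell by cell, so its norm on $L_\infty$ is at most $C$.

**Lemma 3.1.** *If $h\perp V$, $g$ is bounded and $j\ne j'$, then $|Eh(X^j)g(X^{j'})|\le C\epsilon\|h\|_2\|g\|_\infty$.*

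*Proof.* Let $\|g\|_\infty=1$, and let $G$ be as in (D). An inner cell has length at most $2x(1-x)/R$ for each of its points $x$. By Taylor's formula, $G$ is within $CR^{-q}$ of a polynomial of degree less than $q$ there. The end cells have length at most $\epsilon^2$, and $|G|\le1$. Hence the $L_2$ distance from $G$ to $V$ is at most $C\epsilon$. The expectation equals $\langle h,G\rangle$. ∎

Under $H_1$ put
$$
h_j=\Pi f_j,\qquad v_j=f_j-h_j,\qquad v(x)=\sum_{j\in S}v_j(x^j),
$$
with $h_j=0$ for $j\notin S$. These functions are centered, since $V$ contains the constants. We have $\|h_j\|_\infty+\|v_j\|_\infty\le C\|f_j\|_\tau$ and $\sum\|f_j\|_\tau\le K$. Writing $Ef^2$ for $Ef^2(X)$, and so on, we obtain from Lemma 3.1
$$
\begin{gathered}
Ef^2=Ev^2+\sum_j\|h_j\|_2^2+O(K^2\epsilon),\qquad Efv=Ev^2+O(K^2\epsilon),\\
\big\|\Pi E[f\mid X^j=\cdot\,]-h_j\big\|_2\le CK\epsilon .
\end{gathered}
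\tag{3.4}
$$

**Standardization.** Set aside $\lceil n/\log n\rceil$ observations, and let $\hat\mu$ and $\hat s^2$ be the sample mean and variance of their responses. By Chebyshev's inequality, with probability tending to one,
$$
|\hat\mu-\mu|/s\le n^{-1/2}\log n,\qquad |\hat s^2/s^2-1|\le n^{-1/2}\log n .
\tag{3.5}
$$
In all upper bounds we condition on a pilot sample satisfying (3.5). We again call the remaining sample size $n$, which changes $a$ by a factor $1+o(1)$.

Let $U$ be $(Y-\hat\mu)/\hat s$ clipped to $[-B,B]$, where $B=\log^2n$, and define $U_i$ likewise. By (T), with overwhelming probability no observation is clipped, and clipping changes the variable by at most $\epsilon$ in $L_2$. Thus $g_j=E[U\mid X^j=\cdot\,]$ and $U$ satisfy
$$
EU^2=1+O(n^{-1/3}),\qquad EU^4\le C,\qquad \|\Pi g_j-h_j/\hat s\|_2\le(nd)^{-8}.
\tag{3.6}
$$
The last bound uses $s^2\ge c/n$ under $H_1$. Under $H_0$ we have $\Pi g_j=0$ exactly.

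## 4. Extremal problem

The weights $\zeta_k$ must be replaced by weights that ignore $V$. Regard $\Pi$ as a compact operator from the Hilbert space with norm $\|\cdot\|_\tau$ into $L_2$. Let $\varsigma_1\ge\varsigma_2\ge\dots$ be its positive singular values, and let $e_k\in V^\perp$ be the corresponding left singular functions. Define
$$
w_k=(1-\beta r^2/\varsigma_k^2)_+,\qquad w(x,y)=\sum_kw_ke_k(x)e_k(y),\qquad D=\Big(2\sum_kw_k^2\Big)^{1/2}.
$$
Let $W$ be the operator with kernel $w$, and let $\mathcal H\subset V^\perp$ be its range.

**Lemma 4.1.**

(i) *$D^2\sim2\sum\zeta_k^2\asymp m$, and $\langle\Pi g,W\Pi g\rangle\ge\|\Pi g\|_2^2-\beta r^2\|g\|_\tau^2$.*

(ii) *For $h\in\mathcal H$, $\|h\|_\infty\le C\sqrt m\|h\|_2$. In particular, $\|w(x,\cdot)\|_2^2\le Cm$.*

(iii) *For $u_1,\dots,u_d\in\mathcal H$, $E\big(\sum_ju_j(X^j)\big)^2\le2\sum_j\|u_j\|_2^2$.*

The proof is in Section 7.4. The strength of the $j$th channel is
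$$
a_j=n\langle g_j,Wg_j\rangle/D\ \ge0 .
$$

**Proposition 4.1.** *Fix $\eta\in(0,1/4)$. For large $n$, every alternative has one of the following properties:*

(A) $\sum_{j\in S}a_j\ge(1-2\eta)Ka$;

(B) $Ev^2\ge\eta Ef^2$, $\ EUv\sim Ev^2/s$, *and* $\ nEv^2/s^2\ge cKa\sqrt m$.

*Proof.* Under $H_1$ we have $Ef^2/s^2\ge Kr^2/(\sigma^2+Kr^2)$. If $Ev^2\ge\eta Ef^2$, then (B) follows from (2.4) and (3.3)–(3.5). Otherwise (3.4) and Lemma 4.1(i) give
$$
\sum_j\langle h_j,Wh_j\rangle\ge(1-\eta-o(1))Ef^2-\beta Kr^2\ge(1-\beta-\eta-o(1))Ef^2 .
$$
By (3.6) and (2.4), $\sum_{j\in S}a_j\ge(1-\eta/(1-\beta)-o(1))Ka$. Since $\beta<1/3$, this is (A). ∎

## 5. Main results

We define the tests for a critical radius. For a larger $r$, use the tests built for the largest critical radius. Put
$$
\begin{gathered}
G_{ji}=\frac2{nD}\sum_{l<i}U_l\,w(X_{lj},\cdot),\qquad \Delta_{ji}=U_iG_{ji}(X_{ij}),\\
t_j=\sum_{i=1}^n\Delta_{ji},\qquad M_j(\lambda)=\prod_{i=1}^n(1+\lambda\Delta_{ji}).
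\end{gathered}
$$
The $U$-statistic $t_j$ plays the role of the weighted $\chi^2$ statistic of [6]. These statistics detect alternatives of type (A).

For type (B), take $J\subset\{1,\dots,d\}$ and consider the vectors $(u(X_{ij}))_{i\le n}$, $u\in V$, $j\in J$, each centered by its sample mean. Let $\mathbf P_J$ be the orthogonal projector of $\mathbb R^n$ onto their span, and put $Q_J=\|\mathbf P_J\mathbf U\|^2$, where $\mathbf U=(U_i)_{i\le n}$.

### 5.1. Moderate sparsity

For a kernel $k$ on $[0,1]^d\times[0,1]^d$, write
$$
\mathcal U(k)=n^{-1}\sum_{i\ne l}U_iU_lk(X_i,X_l).
$$
Let $k_P$ be the kernel of the projector in $L_2(P)$ onto the centered functions $\sum_ju_j(x^j)$, $u_j\in V$. With $t=d^{-1/2}\sum_jt_j$, define
$$
\psi_P^{\chi^2}=\mathbf 1\big\{t>Ka/(4\sqrt d)\ \text{ or }\ \mathcal U(k_P)>\sqrt d\,m^{1/4}\big\}.
$$
The test $\psi^{\chi^2}$ is defined in the same way, with $\mathcal U(k_P)$ replaced by $Q_J-\operatorname{rank}\mathbf P_J$ for $J=\{1,\dots,d\}$. It does not depend on $P$.

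**Theorem 5.1.** *Let $b\le1/2$ and assume (3.1).*

(i) *Lower bound. If $a(r)d^{1/2-b}\to0$, then $\gamma(P_{\rm ind})\to1$. If also $\sqrt nKr^2\to0$, then $\inf_{P\in\mathcal P}\gamma(P)\to1$.*

(ii) *Upper bound. If $a(r)d^{1/2-b}\to\infty$, then $\sup_{P\in\mathcal P}\gamma(\psi_P^{\chi^2},P)\to0$. If also $d\le n^{1-\varrho}$, then $\gamma(\psi^{\chi^2},\mathcal P)\to0$.*

### 5.2. High sparsity

Let $\lambda=\sqrt{2b-1}\,T_d$. The test $\psi^M$ rejects $H_0$ if at least one of the following events occurs:
$$
\begin{aligned}
\mathcal R_1&=\Big\{\max_{J\ne\emptyset}Q_J/|J|>m^{1/3}\Big\},&
\mathcal R_2&=\Big\{\max_j\Big|\sum_i\Delta_{ji}^2-1\Big|>1/\log n\Big\},\\
\mathcal R_3&=\Big\{\max_jt_j>\sqrt2\,T_d+1\Big\},&
\mathcal R_4&=\Big\{\sum_j(M_j(\lambda)-1)>\sqrt d\,e^{\lambda^2/2+T_d}\Big\}.
\end{aligned}
$$
It uses neither the design nor the noise law. Under the alternative, dependence can distort the variances of the $t_j$. The event $\mathcal R_2$ treats any such distortion as evidence against $H_0$.

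**Theorem 5.2.** *Let $b>1/2$ and assume (3.1).*

(i) *Lower bound. If $\limsup a(r)/T_d<\varphi(b)$, then $\gamma(P_{\rm ind})\to1$. If also $\sqrt nKr^2\to0$, then $\inf_{P\in\mathcal P}\gamma(P)\to1$.*

(ii) *Upper bound. If $\liminf a(r)/T_d>\varphi(b)$, then $\gamma(\psi^M,\mathcal P)\to0$.*

The lower bounds in both theorems remain valid if the noise is known to be Gaussian and there are exactly $K$ active components, each with $\|f_j\|_2\ge r$ and $\|f_j\|_\tau\le1$.

**Remark 5.1. Sharp separation rates.** Let $a(r^\star)=\varphi(b)T_d$ and $K_0=(n^2/\log d)^{2\tau/(4\tau+1)}$. Then $r^\star$ is the sharp separation rate for both $\gamma(\mathcal P)$ and $\gamma(P_{\rm ind})$, and
$$
r^\star\sim\Big(\frac{\sigma^4\varphi^2(b)\log d}{c_\tau n^2}\Big)^{\frac{\tau}{4\tau+1}}\ \text{ if } \frac K{K_0}\to0,\qquad
r^\star\sim\Big(\frac{K^2\varphi^2(b)\log d}{c_\tau n^2}\Big)^{\tau}\ \text{ if } \frac K{K_0}\to\infty .
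$$
The first is the white noise rate. The second is slower and does not involve $\sigma$.

**Remark 5.2. Adaptation.** Given the pilot sample, the proof bounds the type I error of $\psi^M$ by $Ce^{-T_d}$ for every $m\in[n^\kappa,n^{1-\kappa}]$ and $0<\lambda\le T_d$. The proof of power is unaffected if $m$ and $\lambda$ are multiplied by $1+o(1)$. We may thus combine the $O(\log^3n)$ tests obtained from grids of mesh $1/\log n$ for $\log m$ and $\lambda/T_d$. The combined test attains the boundary without using $b$, $r$ or $\sigma$.

**Remark 5.3. Computation.** Only $\mathcal R_1$ involves a search over subsets. Suppose that the design also satisfies the restricted eigenvalue condition $Ev^2\ge c\sum\|v_j\|_2^2$. In case (B), the Cauchy–Schwarz inequality gives an index $j$ with $n(EUv_j)^2/\|v_j\|_2^2\ge c\sqrt m$. By Lemma 7.2, singletons $J$ then suffice in $\mathcal R_1$.

**Remark 5.4.** We leave two questions open. One is whether a particular dependent design can be easier than $P_{\rm ind}$ when the variance is unknown and $\sqrt nKr^2\not\to0$. The other is whether the rate of Theorem 5.1 can be attained with an unknown design when $d>n^{1-\varrho}$.

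## 6. Problem with known variance

Suppose now that $\operatorname{Var}\xi=\sigma^2$ under both hypotheses, and denote the minimax total error by $\gamma_\sigma$. The sample variance detects all signals with $\sqrt nKr^2\to\infty$, so the restriction in the lower bounds for individual designs is now necessary.

**Theorem 6.1.** *Let $b\in(0,1)$, and assume $\log d\asymp\log n$ in place of (3.1).*

(i) *Lower bound. Let $\sqrt nKr^2\to0$. Suppose that $a(r)d^{1/2-b}\to0$ if $b\le1/2$, and that $\limsup a(r)/T_d<\varphi(b)$ if $b>1/2$. Then $\inf_{P\in\mathcal P}\gamma_\sigma(P)\to1$.*

(ii) *Upper bound. We have $\gamma_\sigma(\mathcal P)\to0$ in each of the following cases:*

- $\sqrt nKr^2\to\infty$;
- $b\le1/2$ *and* $a(r)d^{1/2-b}\to\infty$;
- $b>1/2$ *and* $\liminf a(r)/T_d>\varphi(b)$.

Thus, for every design in $\mathcal P$, known or not, the separation rate is given by
$$
Kr^2\asymp\min\Big\{K\Big(\frac{\omega_d}{n^2}\Big)^{\frac{2\tau}{4\tau+1}},\ \frac1{\sqrt n}\Big\},\qquad
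\omega_d=\begin{cases}d^{2b-1},&b\le1/2,\\ \log d,&b>1/2.\end{cases}
$$

## 7. Proofs

Besides the inequalities of Hoeffding and McDiarmid, we use the following ones, for $x\geq 1$.

**(I1)** [5, 23] A martingale with increments bounded by $z$ and total conditional variance at most $y$ has modulus at most $C(\sqrt{yx}+zx)$, with probability at least $1-2e^{-x}$. The same bound holds for the operator norm of a sum of independent centered symmetric $n\times n$ matrices $\mathbf Z_j$ with $\|\mathbf Z_j\|\le z$ and $\|\sum E\mathbf Z_j^2\|\le y$, with probability at least $1-2ne^{-x}$.

**(I2)** (Talagrand, see [19].) Let $Z_i$ be i.i.d. centered vectors in a Hilbert space, with $\|Z_i\|\le z$ and $E\langle Z_i,e\rangle^2\le y$ for unit vectors $e$. Then $\|\sum_{i\le n}Z_i\|\le C(z\sqrt n+\sqrt{nyx}+zx)$ with probability at least $1-e^{-x}$.

**(I3)** [18] Let $\chi=\sum z_i(N_i^2-1)$, where $z_i\ge0$ and the $N_i$ are independent standard Gaussian variables. Each of the events $\{\chi>\sqrt{2x\operatorname{Var}\chi}+2x\max z_i\}$ and $\{\chi<-\sqrt{2x\operatorname{Var}\chi}\}$ has probability at most $e^{-x}$.

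Taking $x=\log^2n$ gives overwhelming events.

### 7.1. Properties of test statistics

**Lemma 7.1.** *Under either hypothesis, $Et_j=(1-1/n)a_j$ and*
$$
\operatorname{Var}t_j\le C(1+Et_j),\qquad \operatorname{Var}t\le C(1+Et),\qquad \operatorname{Var}\mathcal U(k_P)\le2B^4d\ell+CB^2E\,\mathcal U(k_P).
$$
*Under $H_0$ all three means vanish. In case (B), $E\,\mathcal U(k_P)\ge cKa\sqrt m$.*

*Proof.* Let $k$ be the kernel of an operator $\mathcal K$ on $L_2(P)$ with $0\preceq\mathcal K\preceq2I$, and let $g=E[U\mid X]$. Then $E\,\mathcal U(k)=(n-1)\langle g,\mathcal Kg\rangle$. Hoeffding's variance formula gives
$$
\operatorname{Var}\mathcal U(k)\le2E[U_1^2U_2^2k^2(X_1,X_2)]+4nB^2\|\mathcal Kg\|^2 .
$$
The second term is at most $CB^2E\,\mathcal U(k)$. The first is at most $2B^4\operatorname{tr}\mathcal K^2$. By symmetry, it is also at most $2EU^4\sup_x\|k(x,\cdot)\|^2_{L_2(P)}$.

Apply the former bound to $k_P$, whose rank is at most $d\ell$. Apply the latter to $w(x^j,y^j)$ and to $\sum_jw(x^j,y^j)$, using Lemma 4.1(ii), (iii) and $B^2\le D$. Under $H_0$, $g$ is constant and is annihilated by all three operators. In case (B), $E\,\mathcal U(k_P)\ge(n-1)(EUv)^2/Ev^2$. ∎

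**Lemma 7.2.** *Let $u=\sum_{j\in J}u_j(x^j)$ be centered, with $u_j\in V$. Let $\mathbf u$ be the vector $(u(X_i))_{i\le n}$ centered by its sample mean. Suppose that $\Upsilon=n(EUu)^2/Eu^2$ satisfies $\Upsilon/B^2\to\infty$. Then, with probability tending to one,*
$$
\langle\mathbf U,\mathbf u\rangle\sim nEUu,\qquad \|\mathbf u\|^2\le nEu^2\sqrt{\log n},\qquad Q_J\ge\Upsilon/\log n .
$$

*Proof.* Chebyshev's inequality gives $\langle\mathbf U,\mathbf u\rangle=nEUu+O_P(B\sqrt{nEu^2})$. The second claim is Markov's inequality. Finally, $Q_J\ge\langle\mathbf U,\mathbf u\rangle^2/\|\mathbf u\|^2$. ∎

Let $\mathcal F_i$ be generated by the first $i$ observations, and put $\delta_{ji}=E[\Delta_{ji}\mid\mathcal F_{i-1}]=\langle g_j,G_{ji}\rangle$.

**Lemma 7.3.** *Assume $H_0$, or assume $H_1$ and $\max_ja_j\le2T_d$. With overwhelming probability, for all $j$ and $i$,*
$$
\|G_{ji}\|_2\le n^{-1/2}\log^4n,\qquad |\delta_{ji}-2(i-1)a_j/n^2|\le n^{-1-c}.
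\tag{7.1}
$$
*Under $H_0$, moreover, $\delta_{ji}=0$, and $\max_j|\sum_i\Delta_{ji}^2-1|\le n^{-c}$ with overwhelming probability.*

*Proof.* Put $\tilde G_{ji}=\sum_{l<i}U_lw(X_{lj},\cdot)$. Its summands have norm at most $CB\sqrt m$ and mean $Wg_j$, where $\|Wg_j\|_2^2\le a_jD/n$. The first bound follows from (I2).

Next,
$$
n\delta_{ji}=\frac2D\sum_{l<i}U_l(Wg_j)(X_{lj}).
$$
This sum has mean $2(i-1)a_j/n$ and variance at most $4B^2a_j/D$. By Lemma 4.1(ii), its terms are bounded by $CB\sqrt{a_jD/n}$. The last two quantities are $O(n^{-c})$ by (3.3), so (I1) gives the second bound.

Under $H_0$, write
$$
\|\tilde G_{ji}\|_2^2=\sum_{l<i}U_l^2\|w(X_{lj},\cdot)\|_2^2+2\sum_{l<i}U_l(W\tilde G_{jl})(X_{lj}).
$$
By Hoeffding's inequality, the first sum is $(i-1)EU^2D^2/2+O(m\sqrt n\log^Cn)$. The second is a martingale. Stop it when the first bound in (7.1) fails. Its increments are then at most $m\sqrt n\log^Cn$, and its total conditional variance is at most $n^2m\log^Cn$. By (I1) and (3.6),
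$$
\|G_{ji}\|_2^2=2(i-1)/n^2+O(n^{-1-c}).
$$
Hence $\sum_iE[\Delta_{ji}^2\mid\mathcal F_{i-1}]=EU^2\sum_i\|G_{ji}\|_2^2=1+O(n^{-c})$. Up to the same stopping time, Lemma 4.1(ii) gives $|\Delta_{ji}|\le CB\sqrt{m/n}\log^4n\le n^{-c}$. Applying (I1) to $\sum_i(\Delta_{ji}^2-E[\Delta_{ji}^2\mid\mathcal F_{i-1}])$ completes the proof. ∎

Define the martingale differences
$$
\Delta^0_{ji}=(\Delta_{ji}-\delta_{ji})\mathbf 1\{\|G_{ji}\|_2\le n^{-1/2}\log^4n\}.
$$
By Lemma 4.1(ii), (iii) and $|U|\le B$, they satisfy, under either hypothesis,
$$
|\Delta^0_{ji}|\le n^{-c},\qquad E\Big[\Big(\sum_jx_j\Delta^0_{ji}\Big)^2\,\Big|\,\mathcal F_{i-1}\Big]\le\frac{\log^Cn}n\sum_jx_j^2\quad\text{for all }x\in\mathbb R^d .
\tag{7.2}
$$
The next proposition uses nothing else about their joint law. Put
$$
Z_j=\sum_i\Delta^0_{ji},\qquad M_j^0(\lambda)=\prod_i(1+\lambda\Delta^0_{ji}),\qquad \mathcal Q=\Big\{\max_j\Big|\sum_i(\Delta^0_{ji})^2-1\Big|\le\frac2{\log n}\Big\}.
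$$

**Proposition 7.1.** *Let $J\subset\{1,\dots,d\}$ be nonrandom.*

(i) $\Pr(\mathcal Q,\ \max_jZ_j>\sqrt2T_d+1)\le Ce^{-T_d}$.

(ii) *For $0<\lambda\le T_d$,*
$$
\Pr\Big(\mathcal Q,\ \Big|\sum_{j\in J}(M_j^0(\lambda)-1)\Big|>\sqrt d\,e^{\lambda^2/2+T_d}\Big)\le Ce^{-T_d}.
$$

(iii) *If $|J|\ge cK$, then for fixed $0<u<\sqrt{2(1-b)}$ and $\eta>0$,*
$$
\Pr\big(\mathcal Q,\ \#\{j\in J:Z_j\ge(u-\eta)T_d\}<d^{1-b-u^2/2-\eta}\big)\to0 .
$$

*Proof.* Let $Z_{ji}$, $M^0_{ji}$ and $[Z_j]_i$ denote the partial sums, products and sums of squares. Stop the $j$th sequence as soon as $[Z_j]_i>1+2/\log n$. This preserves (7.2) and changes nothing on $\mathcal Q$. Now $[Z_j]_i\le1+3/\log n$ always. Uniformly in $i$, $j$ and $0\le\lambda\le4T_d$,
$$
\log M^0_{ji}(\lambda)=\lambda Z_{ji}-\lambda^2[Z_j]_i/2+o(1).
\tag{7.3}
$$
For $0<p\le2$ and $\lambda\le2T_d$, it follows that
$$
M^0_{ji}(\lambda)^p=M^0_{ji}(p\lambda)\exp\{p(p-1)\lambda^2[Z_j]_i/2+o(1)\}.
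\tag{7.4}
$$
All the $M^0_{ji}$ are positive martingales of mean one.

(i) On the event in question, (7.3) gives $M_j^0(\sqrt2T_d)\ge c\,d\,e^{\sqrt2T_d}$ for some $j$. Apply Markov's inequality to the sum over $j$.

(ii) The increments of $\sum_{j\in J}M^0_{ji}$ are $\lambda\sum_{j\in J}M^0_{j,i-1}\Delta^0_{ji}$. By (7.2),
$$
\operatorname{Var}\sum_{j\in J}M_j^0\le\frac{\log^Cn}n\sum_i\sum_{j\in J}E(M^0_{j,i-1})^2 .
\tag{7.5}
$$
By (7.4), each expectation is at most $Ce^{\lambda^2}$. Chebyshev's inequality gives the bound $e^{-2T_d}\log^Cn$.

(iii) Take $\lambda=uT_d$ and a small $\delta\in(0,u^2)$ with $u^2/2+\delta<1-b$. Put $\Lambda_\pm=d^{u^2/2\pm\delta}$. Let $\tilde M_j$ be the final value of $M^0_{ji}(\lambda)$ stopped when it first exceeds $\Lambda_+$. For the stopped martingales, each expectation in (7.5) is restricted to the event that stopping has not yet occurred, and so is at most $\Lambda_+$. The variance is therefore $o(|J|^2)$, and $\sum_{j\in J}\tilde M_j\ge|J|/2$ with probability tending to one.

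Use (7.4) and optional stopping with $p_\pm=1\pm\delta/u^2$. If $\tilde M_j\le\Lambda_+$, then the $j$th martingale was not stopped at $\Lambda_+$. We obtain
$$
\begin{aligned}
E[\tilde M_j;\ \tilde M_j>\Lambda_+]&\le C\Lambda_+^{1-p_+}d^{\,p_+(p_+-1)u^2/2}=Cd^{-\delta^2/(2u^2)},\\
E[\tilde M_j;\ \tilde M_j<\Lambda_-,\ \mathcal Q]&\le C\Lambda_-^{1-p_-}d^{\,p_-(p_--1)u^2/2}=Cd^{-\delta^2/(2u^2)}.
\end{aligned}
$$
Hence on $\mathcal Q$, outside an event of vanishing probability, the terms in $[\Lambda_-,\Lambda_+]$ sum to at least $|J|/4$. There are at least $|J|/(4\Lambda_+)$ of them. By (7.3), each has $Z_j\ge(u-\delta/u-o(1))T_d$. Take $\delta$ small enough. ∎

### 7.2. Upper bound

*Proof of (ii)–Theorem 5.1.* Here $Ka/\sqrt d\to\infty$. By Lemma 7.1, Chebyshev's inequality and $\ell\le m^{1/4}$, the type I error of $\psi_P^{\chi^2}$ tends to zero. Apply Proposition 4.1 with $\eta=1/5$. In case (A), $Et\ge Ka/(2\sqrt d)$. In case (B), $E\,\mathcal U(k_P)\ge\sqrt{dm}$. In both cases Chebyshev's inequality shows that the type II error tends to zero.

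Now let $d\le n^{1-\varrho}$. It remains to study the second statistic of $\psi^{\chi^2}$ under $H_0$ and in case (B). Drop the index $J=\{1,\dots,d\}$, and let $N=\operatorname{rank}\mathbf P\le d\ell\le n^{1-\varrho/2}$. Put $\mathbf f=(f(X_i))_i$ and $\boldsymbol\xi=(\xi_i)_i$. When no observation is clipped, $\hat s^2Q=\|\mathbf P(\mathbf f+\boldsymbol\xi)\|^2$. Condition on the covariates, and use $E\xi^4\le Cs^4$, $s^2=\operatorname{Var}\xi+Ef^2$ and (3.5). This gives
$$
\hat s^2(Q-N)=\|\mathbf{Pf}\|^2-NEf^2+O_P\big(s\|\mathbf{Pf}\|+s^2\sqrt{d\ell}\big).
$$
Under $H_0$, therefore, $Q-N=O_P(\sqrt{d\ell})$.

In case (B), apply Lemma 7.2 to $u=v$. Since $\langle\boldsymbol\xi,\mathbf u\rangle=O_P(s\sqrt{nEv^2})$, we get $\langle\mathbf f,\mathbf u\rangle\sim nEv^2$ and $\|\mathbf{Pf}\|^2\ge nEv^2/\log n$ with probability tending to one. This is of larger order than both $NEf^2$ and $s^2\sqrt d\,m^{1/4}$. ∎

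*Proof of (ii)–Theorem 5.2.*

**Type I error probability.** Given the covariates, the $U_i-EU$ are independent, centered and bounded by $2B$. The projector $\mathbf P_J$ annihilates constants and has rank at most $|J|\ell$. Hoeffding's inequality on a $1/2$-net of the unit sphere of its range gives
$$
\Pr\{Q_J>CB^2(|J|\ell+x)\}\le e^{-x}.
$$
Take $x=|J|\log^2n$ and sum over $J$. Since $CB^2(\ell+\log^2n)\le m^{1/3}$, the complement of $\mathcal R_1$ is overwhelming.

By Lemma 7.3, with overwhelming probability $\mathcal R_2$ fails, $\Delta^0=\Delta$, and $\mathcal Q$ holds. Proposition 7.1(i), (ii) then gives $\Pr(\mathcal R_3\cup\mathcal R_4)\le Ce^{-T_d}$.

**Type II error probability.** Choose constants $\varphi(b)<c_1<c_2<\liminf a/T_d$, and apply Proposition 4.1 with a sufficiently small $\eta$.

In case (B), Lemma 7.2 gives $Q_S\ge cK\sqrt m/\log n$, so $\mathcal R_1$ occurs with probability tending to one. If some $a_j$ exceeds $2T_d$, Lemma 7.1 shows the same for $\mathcal R_3$. We may therefore assume
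$$
\max_ja_j\le2T_d,\qquad \sum_{j\in S}a_j\ge c_2KT_d .
$$
Then $J=\{j\in S:a_j\ge c_1T_d\}$ has at least $(c_2-c_1)K/2$ elements.

It suffices to work on the event where (7.1) holds and $\mathcal R_2$ fails. There $\sum_i\delta_{ji}^2\le Cn^{-1}\log n$, so $\mathcal Q$ holds. Moreover, uniformly in $j$,
$$
t_j=Z_j+a_j+o(1),\qquad M_j(\lambda)>0,\qquad \log M_j(\lambda)=\lambda t_j-\lambda^2/2+O(1).
$$
The remaining statements hold on this event, up to an event of vanishing probability.

*The case $b\ge3/4$.* We have $c_1+\sqrt{2(1-b)}>\sqrt2$. Apply Proposition 7.1(iii) with $u$ close to $\sqrt{2(1-b)}$ and $\eta$ small. It gives an index $j\in J$ with $t_j\ge(u-\eta+c_1)T_d-o(1)>\sqrt2T_d+1$. Thus $\mathcal R_3$ occurs.

*The case $1/2<b<3/4$.* Now $u=\sqrt{2b-1}<\sqrt{2(1-b)}$ and $\lambda=uT_d$. Proposition 7.1(iii) gives
$$
\sum_{j\in S}M_j(\lambda)\ge d^{1-b-u^2/2-\eta}\,d^{\,u(u+c_1-\eta)-u^2/2-o(1)}\ge d^{1-b+uc_1-2\eta-o(1)}.
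$$
Since $uc_1>2b-1$, the exponent exceeds $b$ for small $\eta$.

For $j\notin S$, (3.6) and (7.1) give $|\delta_{ji}|\le(nd)^{-8}$, and so $M_j\ge(1-d^{-2})M_j^0$. By Proposition 7.1(ii), $\sum_{j\notin S}(M_j-1)\ge-d^{b+o(1)}$. The threshold in $\mathcal R_4$ is $d^{b+o(1)}$, and $|S|\le d^b$. Hence $\mathcal R_4$ occurs. ∎

*Proof of (ii)–Theorem 6.1.* Passing to subsequences, we may assume that $\sqrt nKr^2$ either tends to infinity or is bounded. The sample variance of the responses equals $(\sigma^2+Ef^2)(1+O_P(n^{-1/2}))$. In the first case, reject when it exceeds $\sigma^2+Kr^2/2$.

In the second case, $m\ge cn^{1/(4\tau)}$, and (2.4) gives $Ka\sqrt m\le C\sqrt n$. By assumption, $Ka\ge\min(K,\sqrt d)$ for large $n$. Hence $\min(K^2,d)\le Cn^{1-1/(4\tau)}$. For a suitable $\varrho$, Theorem 5.2(ii) or the second assertion of Theorem 5.1(ii) applies. ∎

### 7.3. Lower bound

We take $\mu=0$, and $\xi\sim\mathcal N(0,\sigma^2)$ under the alternative. It suffices to find a prior that gives mass $1-o(1)$ to $H_1$ and whose mixture is within $o(1)$ of a null law in total variation. There are two settings.

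- *Weak signal.* Here $P\in\mathcal P$ is arbitrary, $\sqrt nKr^2\to0$, and we use only $\log d\asymp\log n$. Increasing $r$ if necessary, assume $r\ge(nd)^{-1}$. Then $cn^{1/(4\tau)}\le m\le C(nd)^2$.
- *Independent covariates.* Here $P=P_{\rm ind}$, (3.1) holds, and we may take $r$ critical.

In both settings $a\le2T_d$.

**Prior.** Fix a small $\eta>0$. Let $\Theta$ be the diagonal matrix of trace $(1+\eta)r^2$ whose entries are proportional to the weights (2.2) for the radius $(1+\eta)r$. By (2.3) and (2.4), for large $n$,
$$
\|\Theta\|\le\frac{Cr^2}m,\qquad \sum_k(2\pi|k|)^{2\tau}\Theta_{kk}\to\frac1{1+\eta},\qquad ca\le\frac{n\|\Theta\|_F}{\sqrt2(\sigma^2+Kr^2)}\le(1+\eta)^2a .
$$
We take $K$ active components, with independent $\mathcal N(0,\tilde\Theta)$ vectors of Fourier coefficients. For independent covariates, $\tilde\Theta=\Theta$. For weak signal, $\tilde\Theta$ is the covariance of $\mathcal N(0,\Theta)$ conditioned on $f_j\perp V$. Then $\Theta-\tilde\Theta$ is positive semidefinite of rank at most $\ell=o(m)$, so $\operatorname{tr}\tilde\Theta\sim\operatorname{tr}\Theta$.

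By (I3), with probability $1-O(Ke^{-cm})$ all active components satisfy
$$
(1+\eta/2)r^2\le\|f_j\|_2^2\le4r^2,\qquad \|f_j\|_\tau\le1 .
$$
They are trigonometric polynomials of degree at most $m$, so $\|f_j\|_\infty\le C\sqrt m\,r\to0$. Independence, or Lemma 3.1, now gives $Ef^2\ge Kr^2$.

Put $F(x)=\tilde\Theta^{1/2}(\phi_k(x))_k$. Since $\phi_k^2+\phi_{-k}^2=2$, we have $|F(x)|^2\le\operatorname{tr}\Theta\le2r^2$. The first inequality is an equality when $\tilde\Theta=\Theta$.

It remains to check (T). For independent covariates, the bound on $\|f_j\|_\infty$ gives $Ee^{\pm Y/s}\le e^{1/2+o(1)}$. Hence $Ee^{|Y|/(2s)}\le(2e^{1/2+o(1)})^{1/2}<2$. For weak signal, $f(x)$ is, given $S$, Gaussian with prior variance at most $2Kr^2\to0$. By Markov's inequality, $Ee^{|f(X)|/\sigma}\to1$ in prior probability, and the same bound on $Ee^{|Y|/(2s)}$ follows. Thus the prior gives mass $1-o(1)$ to $H_1$.

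**Lemma 7.4.** *Let $\Gamma_{jj'}=\sum_iF(X_{ij})F(X_{ij'})^\top$. With overwhelming probability, for all $j,j'$,*
$$
\big\|\Gamma_{jj'}-n\tilde\Theta\,\mathbf 1\{j=j'\}\big\|_F\le C\sqrt n\,r^2 .
$$

*Proof.* The summands have Frobenius norm at most $2r^2$. If $\|A\|_F=1$, then
$$
E\big(F(X^j)^\top AF(X^{j'})\big)^2\le2r^2E|AF(X^{j'})|^2\le2r^2\|\Theta\|\le Cr^4/m .
$$
By (I2), $\|\Gamma_{jj'}-E\Gamma_{jj'}\|_F\le C\sqrt nr^2$. Clearly $E\Gamma_{jj}=n\tilde\Theta$. For $j\ne j'$, the mean vanishes under independence. For weak signal, $\langle F(\cdot),F(y)\rangle\perp V$ for each $y$. Conditioning on $X_2$ and using Lemma 3.1, we get
$$
\|E\Gamma_{jj'}\|_F^2=n^2E\big[\langle F(X_{1j}),F(X_{2j})\rangle\langle F(X_{1j'}),F(X_{2j'})\rangle\big]\le Cn^2\epsilon r^4 .\qquad∎
$$

We shall use the identity
$$
\int\frac{d\mathcal N(0,I+\mathbf A)}{d\mathcal N(0,I)}\,d\mathcal N(0,I+\mathbf A')=\det(I-\mathbf A\mathbf A')^{-1/2},
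\tag{7.6}
$$
valid for symmetric matrices of norm less than one.

**Weak signal: proof of (i)–Theorem 6.1 and of the second assertions of (i)–Theorems 5.1 and 5.2.** Choose $S$ uniformly among the sets of size $K$. Condition on covariates satisfying Lemma 7.4. Put
$$
\mathbf A_j=\sigma^{-2}\big(\langle F(X_{ij}),F(X_{lj})\rangle\big)_{i,l\le n},\qquad \mathbf A_S=\sum_{j\in S}\mathbf A_j,\qquad \alpha=\frac{n\|\tilde\Theta\|_F}{\sqrt2\sigma^2}\le(1+\eta)^3a .
$$
The vector $\mathbf y=(Y_i/\sigma)_i$ has law $\mathcal N(0,I)$ under the null with variance $\sigma^2$. Given $S$, it has law $\mathcal N(0,I+\mathbf A_S)$. Let $L_S$ be the likelihood ratio.

Consider sets $S,S'$ of size at most $K$, and let $\nu=|S\cap S'|$. The quantity $\operatorname{tr}\mathbf A_S\mathbf A_{S'}$ is the squared Frobenius norm of the block matrix $\sigma^{-2}(\Gamma_{jj'})_{j\in S,j'\in S'}$. For $S=S'$, that matrix has the same nonzero eigenvalues as $\mathbf A_S$. Since $K\sqrt nr^2\to0$ and $n\|\Theta\|\le Ca/\sqrt m\to0$, Lemma 7.4 gives, uniformly,
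$$
(\operatorname{tr}\mathbf A_S\mathbf A_{S'})^{1/2}=\alpha\sqrt{2\nu}+o(1),\qquad \|\mathbf A_S\|=o(1).
\tag{7.7}
$$
By (7.6), $E_0L_SL_{S'}\le(1+o(1))z^\nu$ with $z=e^{(1+o(1))\alpha^2}$. For independent $S,S'$, the overlap $\nu$ is hypergeometric, so
$$
Ez^\nu\le\exp\{K^2(z-1)/d\},\qquad z\ge1 .
\tag{7.8}
$$
If $b\le1/2$, the right-hand side tends to one, and the result follows.

If $b>1/2$, take $\eta$ small and pass to a subsequence along which $\alpha/T_d\to c_0<\varphi(b)$. When $c_0^2<2b-1$, (7.8) again suffices. Otherwise $b>3/4$ and $c_0>1/\sqrt2$, and we truncate as in [6]. Put
$$
\chi_j=\tfrac12(\mathbf y^\top\mathbf A_j\mathbf y-\operatorname{tr}\mathbf A_j),\qquad \mathcal D_S=\{\chi_j\le\sqrt2\,\alpha T_d\ \text{ for all }j\in S\}.
$$
Under $\mathcal N(0,I+\mathbf A_S)$, the mean and variance of $\chi_j$, $j\in S$, are both equivalent to $\alpha^2$, by (7.7). By (I3),
$$
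1-E_0L_S\mathbf 1_{\mathcal D_S}\le Kd^{-(\sqrt2-c_0)^2/2+o(1)}\to0 .
$$

The probability measure proportional to $L_SL_{S'}\,d\mathcal N(0,I)$ is $\mathcal N(0,\Xi)$, where
$$
\Xi^{-1}=I-\mathbf A_S(I+\mathbf A_S)^{-1}-\mathbf A_{S'}(I+\mathbf A_{S'})^{-1}.
$$
Thus $I+(2-o(1))\mathbf A_{S\cap S'}\preceq\Xi\preceq(1+o(1))I$. Under this law, $\sum_{j\in S\cap S'}\chi_j$ has mean at least $(2-o(1))\nu\alpha^2$ and variance at most $(1+o(1))\nu\alpha^2$. The lower tail bound in (I3) shows that $\mathcal D_S$ has probability at most $d^{-\nu\{(2c_0-\sqrt2)^2/2-o(1)\}}$. Therefore
$$
E_0L_SL_{S'}\mathbf 1_{\mathcal D_S\cap\mathcal D_{S'}}\le(1+o(1))z^\nu,\qquad z=d^{1-(\sqrt2-c_0)^2+o(1)} .
$$
Since $(\sqrt2-c_0)^2>2(1-b)$, we have $K^2z/d\to0$. By (7.8), the average of $L_S\mathbf 1_{\mathcal D_S}$ over $S$ tends to one in $L_2$. Hence the average of $L_S$ tends to one in $L_1$. ∎

Relation (7.7) fails for larger signals, so independent covariates need a different argument. Write $H^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$.

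**Lemma 7.5.** *Let $\mathbb P$ and $\mathbb Q$ be equivalent laws of $(Z_0,\dots,Z_K)$ that give the same law to $Z_0$. Let $2H_k$ be the squared Hellinger distance between their conditional laws of $Z_k$ given $Z_0,\dots,Z_{k-1}$. If $\sum_{k=1}^KE_{\mathbb P}H_k\to0$, then the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero.*

*Proof.* Let $R_k^2$ be the density $d\mathbb Q/d\mathbb P$ for $(Z_0,\dots,Z_k)$. Under $\mathbb P$ it is a martingale. Hence $\mathbb P(\max R_k>x)\le x^{-2}$ and $E\max R_k\le2$. Also, the conditional mean of $R_k$ given the past is $R_{k-1}(1-H_k)$.

Fix $\delta>0$, and let $k^*$ be the largest $k\le K$ with $H_1+\dots+H_k\le\delta$. The $H_k$ are predictable, so $k^*$ is a stopping time, and
$$
E(R_{k^*}-1)^2=2(1-ER_{k^*})=2E\sum_{k\le k^*}R_{k-1}H_k\le4\delta .
$$
Since $\mathbb P(k^*<K)\to0$ and $\delta$ is arbitrary, $R_K\to1$ in probability. ∎

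**Independent covariates: proof of the first assertions of (i)–Theorems 5.1 and 5.2.** Take $K$ disjoint blocks of $N=\lfloor d/K\rfloor\sim d^b$ coordinates. Choose one active coordinate uniformly in each block, independently. The remaining coordinates are ancillary. Put
$$
s_1^2=\sigma^2+K\operatorname{tr}\Theta,\qquad k(x,y)=\frac{\langle F(x),F(y)\rangle}{s_1^2},\qquad \alpha=\frac{n\|\Theta\|_F}{\sqrt2\,s_1^2}\le(1+\eta)^2a .
$$
The kernel $k$ has a constant diagonal, and
$$
|k|\le\min\Big(\frac1K,\frac{C\alpha\sqrt m}n\Big),\qquad \int k(x,y)\,dy=0,\qquad \int k^2(x,y)\,dy=\frac{2\alpha^2}{n^2}.
$$
By (3.2), $K(\alpha^2+\alpha^4)/n\le n^{-c}$. We compare the mixture with the null law under which $Y\sim\mathcal N(0,s_1^2)$. Let $\mathbf y=(Y_i/s_1)_i$.

*Step 1: the responses alone are asymptotically Gaussian.* Given $f$, the coordinates of $\mathbf y$ are i.i.d. with some density $p_f$. Let $\phi$ be the standard Gaussian density, and let $\phi_\rho$ be the standard bivariate Gaussian density with correlation $\rho$. Integrating out the Gaussian prior gives $E_fp_f(y)^2=E\phi_\rho(y,y)$, where $\rho=\sum_{j\in S}k(X_{1j},X_{2j})$. Since $\int\phi_\rho(y,y)/\phi(y)\,dy=(1-\rho)^{-1}$ and $E\rho=0$,
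$$
E_f\int\frac{p_f^2}\phi-1=E\frac{\rho^2}{1-\rho}\le\frac{4K\alpha^2}{n^2}+\frac{s_1^2}{\sigma^2}e^{-K/8}=o(1/n).
\tag{7.9}
$$
Here we used $1-\rho\ge\sigma^2/s_1^2$, and Hoeffding's inequality for $\{\rho>1/2\}$. Subadditivity and convexity of $H^2$ show that the law of $\mathbf y$ is within $o(1)$ of $\mathcal N(0,I)$.

*Step 2: reduction to one block.* It remains to show that $\mathbf y$ is asymptotically independent of the covariates. Apply Lemma 7.5, where $Z_0=\mathbf y$, $Z_k$ consists of the covariates in the $k$th block, $\mathbb P$ is the mixture, and $\mathbb Q$ is the product of its marginals.

Let $\mathcal O$ consist of the covariates and active indices of all blocks other than the $k$th. By convexity, conditioning on $(\mathbf y,\mathcal O)$ in place of the past can only increase $EH_k$. Thus $2EH_k$ is at most the squared Hellinger distance between the law of $(Z_k,(\mathbf y,\mathcal O))$ and the product of its two marginals. By the triangle inequality and data processing, we may replace the second marginal by any other law at the cost of a factor $4$.

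Let $\mathbf B_j$ be the matrix with entries $k(X_{ij},X_{lj})\mathbf 1\{i\ne l\}$. Given the covariates and $S$, the law of $\mathbf y$ is $\mathcal N(0,I+\sum_{j\in S}\mathbf B_j)$. Let $\Sigma$ be $I$ plus the sum of $\mathbf B_j$ over the active indices outside the $k$th block. Choose the replacement law under which $\mathcal O$ is unchanged and $\mathbf y\mid\mathcal O\sim\mathcal N(0,\Sigma)$. Number the coordinates of the block by $1,\dots,N$. Then
$$
EH_k\le2E\Big\{\Big(\frac1N\sum_{j=1}^NL_j\Big)^{1/2}-1\Big\}^2,\qquad L_j=\frac{d\mathcal N(0,\Sigma+\mathbf B_j)}{d\mathcal N(0,\Sigma)}(\mathbf y).
\tag{7.10}
$$
On the right-hand side, $\mathbf B_1,\dots,\mathbf B_N$ are independent of each other and of $(\mathbf y,\mathcal O)$. We must show that this side is $o(1/K)$.

*Step 3: the matrices are small.* We have $E\mathbf B_j=0$, $E\mathbf B_j^2=2\alpha^2(n-1)n^{-2}I$ and $\|\mathbf B_j\|\le n$. By Lemma 7.4, the matrix $(k(X_{ij},X_{lj}))_{i,l}$ has operator norm at most $C\alpha(m^{-1/2}+\sqrt{m/n})$ and Frobenius norm at most $\sqrt2\alpha(1+C\sqrt{m/n})$. Hence the events
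$$
\mathcal E_j=\big\{\|\mathbf B_j\|\le n^{-c},\ \|\mathbf B_j\|_F^2\le2\alpha^2(1+n^{-c})\big\}
$$
are overwhelming. The means of $\mathbf B_j\mathbf 1_{\mathcal E_j}$ are smaller than any power of $1/n$. After centering these matrices, (I1) gives $\|\Sigma-I\|\le n^{-c}$ with overwhelming probability. A squared Hellinger distance is at most $2$, so we may condition on such a $\Sigma$.

Put $\tilde{\mathbf B}_j=\Sigma^{-1/2}\mathbf B_j\Sigma^{-1/2}$. An eigenvalue $x$ of $\tilde{\mathbf B}_1$ contributes the factor $(1+x)^{(1-p)/2}(1-(p-1)x)^{-1/2}$ to $E[L_1^p\mid\mathbf B_1]$. Therefore, for fixed $p\in(1,2]$,
$$
E[L_1^p;\mathcal E_1]\le\exp\{(1+o(1))\,p(p-1)\alpha^2/2\}.
\tag{7.11}
$$

*Step 4: the likelihood ratios are almost uncorrelated.* Put $x=\frac12\operatorname{tr}\tilde{\mathbf B}_1\tilde{\mathbf B}_2$ and $y=\|\tilde{\mathbf B}_1\tilde{\mathbf B}_2\|_F^2$. On $\mathcal E_1\cap\mathcal E_2$ we have $y=o(1)$ and $|x|\le C\log n$. There, (7.6) and the series for the logarithm give $E[L_1L_2\mid\mathbf B_1,\mathbf B_2]\le e^{x+y}$.

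Fix $\mathbf B_2$ satisfying $\mathcal E_2$, and let $\mathbf C=\Sigma^{-1}\mathbf B_2\Sigma^{-1}$. Then $x=\sum_{i<l}\mathbf C_{il}\,k(X_{i1},X_{l1})$, a sum of uncorrelated terms. Together with the formula for $E\mathbf B_1^2$, this gives
$$
Ex=0,\qquad Ex^2\le C\alpha^4/n^2,\qquad Ey\le C\alpha^4/n .
$$
Changing $X_{i1}$ changes $x$ by at most $2\|k\|_\infty\sum_l|\mathbf C_{il}|$. The squares of these bounds sum to at most $C\alpha^4m/n\le n^{-c}$. By McDiarmid's inequality, $|x|\le1$ with overwhelming probability. For $|x|\le1$ and $y\le1$ we have $e^{x+y}\le1+x+x^2+Cy$, and the right-hand side is always positive. Hence
$$
E[L_1L_2;\mathcal E_1\cap\mathcal E_2]\le1+o(1/K).
\tag{7.12}
$$

*Step 5: conclusion.* Let $L_j'=L_j\mathbf 1_{\mathcal E_j}$ if $b\le1/2$, and $L_j'=L_j\mathbf 1_{\mathcal E_j}\mathbf 1\{L_j\le N\}$ if $b>1/2$. For $x,y\ge0$ we have $(\sqrt{x+y}-1)^2\le2(x-1)^2+2y$. With (7.12), this bounds the expectation in (7.10) by
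$$
\frac2N\big(E(L_1')^2-1\big)+6(1-EL_1')+o(1/K).
\tag{7.13}
$$
If $b\le1/2$, then $\alpha\to0$. By (7.11), the quantity (7.13) is at most $C\alpha^2/N+o(1/K)$. This is $o(1/K)$, because $a^2d^{1-2b}\to0$.

If $b>1/2$, choose $\eta$ so that $\alpha\le c_0T_d$ with $c_0<\varphi(b)$. We have $L^2/N\le N^{1-p}L^p$ for $L\le N$, and $L\le N^{1-p}L^p$ for $L>N$. By (7.11), the quantity (7.13) is at most
$$
Cd^{\,b(1-p)+p(p-1)c_0^2/2+o(1)}+o(1/K).
$$
This is $o(1/K)$ if $c_0^2<2(bp-1)/\{p(p-1)\}$. Take $p=2$ for $b\le3/4$, and $p=1/(1-\sqrt{1-b})$ for $b>3/4$. In both cases the right-hand side equals $\varphi^2(b)$. ∎

### 7.4. Appendix

**Proof of Lemma 4.1.** (i) The embedding into $L_2$ has singular values $\bar\varsigma_k=(2\pi\lceil k/2\rceil)^{-\tau}$. Since $\Pi$ is a contraction and $I-\Pi$ has rank $\ell$, we have $\bar\varsigma_{k+\ell}\le\varsigma_k\le\bar\varsigma_k$. Hence $\sum w_k^2=\sum\zeta_k^2+O(\ell)$. Next, $\Pi g=\sum x_ke_k$ with $\sum x_k^2/\varsigma_k^2\le\|g\|_\tau^2$. The inequality follows from $w_k\ge1-\beta r^2/\varsigma_k^2$.

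(ii) Every $h\in\mathcal H$ can be written as $h=\Pi g$ with $\|g\|_\tau\le(2\pi m)^\tau\|h\|_2$. Let $\theta_k$ be the Fourier coefficients of $g$, and let $J$ be an interval of length at most $1/m$. Let $p$ be the Taylor polynomial of degree $q-1$ of $\sum_{|k|\le m}\theta_k\phi_k$ at a point of $J$. By the Cauchy–Schwarz inequality,
$$
\sup_J|g-p|\le C\sum_k\min(1,|k/m|^q)|\theta_k|\le Cm^{1/2-\tau}\|g\|_\tau\le C\sqrt m\|h\|_2 .
$$
On a cell of length at most $1/m$, take $J$ to be the cell. There $h=\Pi(g-p)$, and the bound follows.

Each point of a longer cell lies in a subinterval $J$ of that cell of length $1/m$. On $J$ the function $h-(g-p)$ is a polynomial of degree less than $q$. Its supremum is thus at most $C\sqrt m$ times its $L_2(J)$ norm, and this norm is at most $C\|h\|_2$. This proves the first claim. By duality, $\sum_{w_k>0}e_k^2(x)\le Cm$, which gives the second.

(iii) By Lemma 3.1 and (ii), the cross terms sum to at most $C\epsilon\sqrt m\,d\sum_j\|u_j\|_2^2$, and $\epsilon\sqrt m\,d\to0$. ∎

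**Gaussian copulas satisfy (D).** Let $\Phi$ be the standard Gaussian distribution function and $z(x)=\Phi^{-1}(x)$. For a pair with correlation $\rho$, we have $G(x)=\Psi(z(x))$, where
$$
\Psi(z)=Eg\big(\Phi(\rho z+\sqrt{1-\rho^2}\,N_0)\big),\qquad N_0\sim\mathcal N(0,1).
$$
Differentiating the Gaussian density gives $|\Psi^{(q)}|\le\sqrt{q!}\,(1-\rho^2)^{-q/2}$. By induction, $z^{(q)}$ is a polynomial in $z$ of degree $q-1$ divided by $\phi(z)^q$. Mills' inequality gives $x(1-x)\le C\phi(z)/(1+|z|)$, so $|z^{(q)}(x)|\le C\{x(1-x)\}^{-q}$, with $C$ depending on $q$. The chain rule yields (D). ∎

## References

1. Arias-Castro, E., Candès, E. J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.* **39**.
2. Bovier, A., Kurkova, I. and Löwe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.* **30**.
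3. Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. *Electron. J. Stat.* **11**.
4. Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**.
5. Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**.
6. Gayraud, G. and Ingster, Yu. (2012). Detection of sparse additive functions. *Electron. J. Stat.* **6**. arXiv:1011.6369.
7. Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* **49**.
8. Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14**.
9. Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* **38**.
10. Horowitz, J., Klemelä, J. and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12**.
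11. Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6**.
12. Ingster, Yu. I. and Lepski, O. (2003). Multichannel nonparametric signal detection. *Math. Methods Statist.* **12**.
13. Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.
14. Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* **4**.
15. Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.
16. Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.
17. Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.
18. Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**.
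19. Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* **28**.
20. Podkopaev, A., Blöbaum, P., Kasiviswanathan, S. and Ramdas, A. (2023). Sequential kernelized independence testing. *Proc. ICML*.
21. Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* **13**.
22. Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. *Proc. IEEE ISIT*.
23. Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**.
24. Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* **6**.
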